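# CRITICAL DIMENSIONS IN THE STOCHASTIC APPROXIMATION OF STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

*We study the minimax number of observations, with independent normal errors, needed to find an $\varepsilon$-stationary point of a non-negative function of $q$ variables with bounded derivatives of order $s$. For $s=2$ and fixed $q$ it has the order $\varepsilon^{-4}$ if $q\le4$, $\varepsilon^{-4}\log\log(1/\varepsilon)$ if $q=5,6,7$, and $\varepsilon^{-6}$ if $q\ge21$. The last order is attained by Fabian's sign method. For every integer $s\ge2$, the exponent equals that of the strongly convex case if and only if $q\le 4s/(s-1)$.*

**1. Introduction.** Stochastic approximation looks for the best setting $x$ of $q$ factors when the response $f(x)$ can be observed only with error. The procedures of Kiefer and Wolfowitz [13] and of Blum [5] estimate the gradient by differences and take short steps against it. Their convergence was first proved for functions with a single stationary point.

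Fabian [9] removed this condition. For a non-negative $f$ with a bounded second derivative on the whole Euclidean space $E_q$, he showed that the values $f(X_n)$ converge, and that they behave as though $X_n$ approached a zero of the gradient. He treated also a modification that uses only the signs of the differences. His motivation was a comparison: with one or two factors a survey of the whole response may beat a stepwise procedure, but with three or more the size of a net should decide in favour of the steps.

Two quantitative questions are implicit in this. What does it cost to give up unimodality? And from what number of factors on can nothing beat the stepwise procedures?

(1.1) **Assumption.** $s\ge2$ is an integer, and $f$ is a non-negative, $s$ times continuously differentiable function on $E_q$. Further $f(0)\le1$, and all partial derivatives of order $s$ are at most $1$ in absolute value.

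An observation at $x$ is $f(x)$ plus an independent standard normal error. A procedure chooses its points sequentially, anywhere in $E_q$, and may be randomized. Let $N$ be the least number of observations with which some procedure returns, for every $f$ satisfying (1.1) and with probability at least $2/3$, a point $x$ with $|\nabla f(x)|\le\varepsilon$. Put
$$\kappa=1-1/s,\qquad K=\varepsilon^{-1/\kappa}.$$
The order $K^2$ is known to be optimal for locating the minimum of a strongly convex function of this smoothness to within $\varepsilon$ (Fabian [10], Chen [8], Polyak and Tsybakov [15]).

(1.2) **Theorem.** *Fix $q$ and $s$. The following holds for small $\varepsilon$, with positive constants depending only on $q$ and $s$.*

(i) *If $(q-1)\kappa<2$, then $N\asymp K^2$.*

(ii) *If $(q-1)\kappa\ge2$ and $q\kappa<4$, then $N\asymp K^2\log\log K$.*

(iii) *If $q\kappa=4$, then $cK^2\log\log K\le N\le K^2(\log K)^C$.*

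(iv) *If $q\kappa>4$, then $cK^{2+(q\kappa-4)/(q+1)}\le N\le\min\{CK^3,\ K^{q\kappa/2}(\log K)^C\}$.*

(v) *If $q\ge21$, then $N\asymp K^3$.*

Thus unimodality can be given up without changing the exponent exactly when $q\le4s/(s-1)$. For Fabian's class, $s=2$, the theorem reads as follows.

| $q$ | $N$ |
|---|---|
| $1$ to $4$ | order $\varepsilon^{-4}$ |
| $5$ to $7$ | order $\varepsilon^{-4}\log\log(1/\varepsilon)$ |
| $8$ | $\varepsilon^{-4}$, up to a power of $\log(1/\varepsilon)$ |
| $9$ to $20$ | exponent between $4+\frac{q-8}{q+1}$ and $\min(q/2,6)$ |
| $21$ or more | order $\varepsilon^{-6}$ |

The last order is attained by the sign method of [9, section 8] with constant gains. Let $\Delta_i$ be the coordinate vectors, and let $Z^{(i)}_{n,+}$, $Z^{(i)}_{n,-}$ be observations at $X_n+h\Delta_i$ and $X_n$. Put $X_1=0$ and
$$X^{(i)}_{n+1}=X^{(i)}_n-h^3\operatorname{sign}\big(Z^{(i)}_{n,+}-Z^{(i)}_{n,-}\big).$$

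(1.3) **Theorem.** *Let* (1.1) *hold with $s=2$. Let the errors be independent, with a common bounded continuous density. There is $c_0>0$, depending only on $q$ and this density, such that for $\varepsilon\le1$ and $h=c_0\varepsilon$ a uniformly chosen one of the first $\lceil h^{-6}\rceil$ iterates satisfies $|\nabla f|\le\varepsilon$ with probability at least $2/3$.*

Under normal errors, therefore, the sign method has the minimax order for every $q\ge21$. For $q\le11$ its guarantee can be improved by a power of $\varepsilon$.

The closest earlier work concerns observations without error. Carmon, Duchi, Hinder and Sidford [7] proved that the order $K$ is necessary when the dimension grows with $1/\varepsilon$. Fixed dimension was studied by Vavasis [16], by Bubeck and Mikulincer [6], and by Hollender and Zampetakis [12]. Recently Ou and Paudice [14] showed, for $s=2$, that the randomized exponent first reaches that of gradient descent at $q=6$, and determined it at $q=3$; see also [18]. Under (1.1), exact-value bounds give nothing above $K$, whereas already $N\ge cK^2$. The lower bounds of [3] and [17] concern other stochastic oracles, namely stochastic gradients and reusable sample functions, in high dimension.

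Several tools are borrowed. Unreachable boundaries come from [6] and [12], and section 4 is a version of their hyperplane method with errors. Random sampling before a local search goes back to Aldous [2]. Functions with a hidden descending path are the usual source of exact-value lower bounds, and we claim no priority for this geometry. Lemma (6.1) adapts the hybrid and adversary arguments of [4] and [1] to normal errors. The computation behind (1.3) is Fabian's, combined with the random output of Ghadimi and Lan [11].

The errors change the problem because a rough look at $f$ is much cheaper than a precise one. A procedure can exploit this on many scales at once, and a hard function has to resist it on all of them.

Section 2 fixes the notation. Sections 3 to 5 prove the upper bounds, and sections 6 to 8 the lower bounds; the two parts can be read independently. Section 9 contains remarks.

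**2. Notation and two elementary tools.** The letters $c,C$ denote positive constants which depend only on $q,s$ and may change from line to line. By $D^kg$ we mean any partial derivative of order $k$.

(2.1) *Change of scale.* For the upper bounds we use $F(x)=Kf(K^{-1/s}x)$. Then $F\ge0$, $F(0)\le K$ and $|D^sF|\le1$. The errors have standard deviation $K$, and we seek a point with $|\nabla F|\le1$.

(2.2) *Probes.* To *probe* a closed cube of side $h$, estimate $F$ by sample means at the $s^q$ nodes of a regular grid in the cube. Then form the interpolating polynomial $\hat F$, of degree less than $s$ in each variable. Interpolation reproduces the Taylor polynomial of degree $s-1$. Hence, if the errors at the nodes are at most $e$,
$$|\hat F-F|+h|\nabla\hat F-\nabla F|\le \tfrac12C_1(h^s+e)$$
on the cube, for a constant $C_1$. The probe is *accurate* if $e\le h^s$. For $\eta\le1/2$, this can be ensured with probability $1-\eta$ by $C(1+K^2h^{-2s})\log(1/\eta)$ observations.

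(2.3) *Unreachable points.* A point $z$ is *$\lambda$-unreachable* from $x$ if $F(z)+\lambda|z-x|>F(x)$. This persists when $\lambda$ is increased. By the triangle inequality it also persists when $x$ is replaced by any $y$ with $F(y)+\lambda|y-x|\le F(x)$. We put
$$\lambda_j=\frac1{4(j+1)},\qquad \delta_j=\lambda_{j-1}-\lambda_j=\frac1{4j(j+1)}.$$

**3. Local procedures.** (3.1) *The local step.* Define $r_0$ by $C_1(2r_0)^{s-1}=1/8$. Probe the cube with centre $x$ and side $2r_0$. Follow the curve of steepest descent of $\hat F$ from $x$ up to the first point $y$ at which $|\nabla\hat F|\le3/4$ or $|y-x|=r_0$. In the first case we call $y$ a *candidate*.

Suppose the probe is accurate. Then a candidate has $|\nabla F(y)|\le1$. Moreover $F(z)+\frac12|z-x|\le F(x)$ along the whole curve. So the curve cannot leave a closed set that contains $x$ and whose boundary is $\lambda_0$-unreachable from $x$. If $y$ is not a candidate, then
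$$F(y)+\lambda_0|y-x|\le F(x)-A_0,\qquad A_0=r_0/4 .$$

(3.2) **Theorem.** *For every $q$ and $s$, $N\le CK^3$.*

Proof. Let $e$ be the maximum of $|\nabla\hat F-\nabla F|$ on the cube of a local step. By (2.2), $CK^2$ observations give $\mathbf E(e;\,e>1/8)\le1/100$, and then $P(e>1/8)\le 8/100$. In all cases $F(y)-F(x)\le(e-3/4)|y-x|$. Hence
$$\mathbf E\big(F(y)-F(x)\big)\le-\tfrac58r_0\,P\big(\text{no candidate},\ e\le\tfrac18\big)+r_0/100 .$$
Make $\lceil20K/r_0\rceil$ successive steps from $0$. Since $0\le F$ and $F(0)\le K$, the average of the probabilities on the right is at most $1/10$. The end of a uniformly chosen step therefore has $|\nabla F|\le1$ with probability at least $0.82$. ∎

(3.3) Proof of Theorem (1.3). Here constants may also depend on the density $g$ of the errors $e,e'$. The function $\phi(u)=\mathbf E\operatorname{sign}(u+e-e')$ is odd, non-decreasing and Lipschitz, and $\phi'(0)=2\int g^2>0$.

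Put $p_i=\partial_if(X_n)$. The true difference in direction $i$ is $u_i=h(p_i+\theta_i)$, with $|\theta_i|\le h/2$. If $|p_i|\ge h$, then $p_i\phi(u_i)\ge|p_i|\phi(h|p_i|/2)$. Otherwise $p_i\phi(u_i)\ge-Ch^3$.

Take $c_0\le q^{-1/2}$. If $|\nabla f(X_n)|>\varepsilon$, some $|p_i|$ exceeds $\varepsilon q^{-1/2}\ge h$. Taylor's formula therefore gives
$$\mathbf Ef(X_{n+1})-\mathbf Ef(X_n)\le-ch^4\varepsilon^2P(|\nabla f(X_n)|>\varepsilon)+Ch^6 .$$
Summation shows that the average of these probabilities is at most $Ch^2/\varepsilon^2=Cc_0^2$. ∎

**4. Cutting by hyperplanes.**

(4.1) **Theorem.** *If $(q-1)\kappa<2$, then $N\le CK^2$.*

Proof. Put $b_j=2^jr_0/(2\sqrt q)$, and let $J$ be least with $\lambda_Jb_J>K$. For $j=J,\dots,0$ we construct a point $x_j$ and a closed box $U_j$ such that
$$x_j\in U_j\subset\{z:\|z-x_j\|_\infty\le b_j\}$$
and $\partial U_j$ is $\lambda_j$-unreachable from $x_j$. We start with $x_J=0$ and the full cube. At the end, an accurate local step from $x_0$ cannot leave $U_0$, so it produces a candidate.

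Given $x_j,U_j$, put $m=b_j/4$, $a=\delta_jm/5$ and $G(z)=F(z)+\lambda_j|z-x_j|$. Let $S$ consist of the points of $U_j$ having a coordinate in $m\mathbb Z$. Cover $S\cup\{x_j\}$ by cubes of side $h=(a/C_1)^{1/s}$ and probe them. If all probes are accurate, we obtain an estimate $\hat G$ with error at most $a$.

Let $y$ minimize $\hat G$ on $S$ if this minimum is at most $\hat G(x_j)-2a$. Otherwise let $y=x_j$. Then $G(y)\le F(x_j)$, and $G\ge G(y)-4a$ on $S$.

Put $x_{j-1}=y$. Let $U_{j-1}$ be the intersection of $U_j$ with the smallest box that has vertices in $(m\mathbb Z)^q$ and contains $\{z:\|z-y\|_\infty\le m\}$. A point $z\in\partial U_{j-1}$ either lies in $\partial U_j$, where (2.3) applies, or lies in $S$ with $|z-y|\ge m$. In the second case
$$F(z)+\lambda_{j-1}|z-y|\ge G(z)-\lambda_j|y-x_j|+5a>F(y).$$
This completes the step.

The step needs $C(1+b_j/h)^{q-1}$ probes, and $a\asymp2^jj^{-2}$, $a\le CK$. We can make all probes accurate with probability $1-2^{-j}/10$ by using $CK^2j^C2^{j((q-1)\kappa-2)}$ observations. These numbers have the sum $O(K^2)$. The final local step is made accurate with probability $9/10$. ∎

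**5. Sampling and flooding.**

(5.1) **Theorem.** *If $q\kappa<4$, then $N\le CK^2\log\log K$. If $q\kappa\ge4$, then $N\le K^{q\kappa/2}(\log K)^C$.*

After random sampling, the set lying well below the best sampled value is small, so it can be explored cube by cube. To enter this set we must first descend a little further. That is the same task on a smaller scale. We describe the recursion and prove two lemmas.

(5.2) *Positions and traps.* Let $A_0<A_1<\dots$ increase to infinity, and let $J$ be least with $A_J>K$. For $j\ge1$ put $a_j=A_{j-1}/12$. Let $h_j$ be the largest integer power of $2$ with $C_1h_j^s\le a_j$. The closed cubes of the lattice $h_j\mathbb Z^q$ are called *$j$-cubes*.

A *position of level $j\ge0$* is a pair $(x,U)$ such that $U$ is closed, $x\in U$, and $\partial U$ is $\lambda_j$-unreachable from $x$. For $j\ge1$ we also require $U$ to be a union of $j$-cubes. A *descent* from this position is a point $y\in U$ with
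$$F(y)+\lambda_j|y-x|\le F(x)-A_j .$$
A position without a descent is a *trap of level $j$*. A *trap of level $-1$* is a point with $|\nabla F|\le1$. The pair $(0,E_q)$ is a trap of level $J$.

An *attempt of level $j$* at $(x,U)$ announces a descent, a trap of some level less than $j$, or failure. It depends on numbers $\eta_0,\dots,\eta_j\le1/2$.

The attempt of level $0$ is a local step, accurate with probability $1-\eta_0$. A candidate is announced as a trap of level $-1$. Any other end point is announced as a descent.

For $j\ge1$ write $a=a_j$ and $G(z)=F(z)+\lambda_{j-1}|z-x|$. A probe of a $j$-cube $Q$ yields an estimate $\hat G$ of $G$. Let $v(Q)$ be its minimum on $Q$, attained at $z(Q)$. Let $\mathcal Q$ be the set of $j$-cubes of $U$ that meet the ball $|z-x|\le A_j/\delta_j$, and put $M=\lceil|\mathcal Q|^{1/2}\rceil$.

*Step 1.* Probe a cube containing $x$, and $\lceil M\log(2/\eta_j)\rceil$ independent uniform cubes of $\mathcal Q$. Let $Q_1$ have the least $v$ among the random cubes. If $v(Q_1)\le\hat G(x)-2a$, put $y=z(Q_1)$ and $\mu=v(Q_1)$. Otherwise put $y=x$ and $\mu=\hat G(x)$.

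*Step 2.* Make an attempt of level $j-1$ at $(y,U)$. If it announces a trap or failure, repeat this announcement and stop. If it announces a descent $y'$, probe a $j$-cube $Q_0\subset U$ containing $y'$. Announce failure if there is no such cube or if $v(Q_0)>\mu-10a$.

*Step 3.* Call a $j$-cube of $U$ *low* if $v(Q)<\mu-4a$. Starting from $Q_0$, probe every $j$-cube of $U$ that meets a low cube already reached. Stop in one of three ways.

- If a low cube $Q\notin\mathcal Q$ is reached, announce $z(Q)$ as a descent.
- If $M$ low cubes of $\mathcal Q$ are reached, announce failure.
- Otherwise let $U'$ be the union of the low cubes reached, and let $x'=z(Q)$ for the one with the least $v$. Announce $(x',U')$ as a trap of level $j-1$.

No cube is probed twice on this level. The sample sizes are chosen so that all probes of this level are accurate with probability $1-\eta_j/2$.

(5.3) **Lemma.** *Let $j\le J$, and let $(x,U)$ be a position of level $j$. With probability at least $1-\sum_{k\le j}\eta_k$, the attempt correctly announces a descent or a trap. The probability that it wrongly announces a trap of level $i$ is at most $\sum_{i<k\le j}\eta_k$. For any input, it uses at most*
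$$CK^2\Big(\log\frac1{\eta_0}+\sum_{k=1}^jk^qA_k^{q/2}A_{k-1}^{-q/(2s)-2}\log^2\frac{kA_k}{A_0\eta_k}\Big)\tag{5.3.1}$$
*observations.*

Proof. Level $0$ is covered by (3.1). Let $j\ge1$. With probability at least $1-\eta_j$, all probes of level $j$ are accurate and the sample contains one of the $M$ cubes of $\mathcal Q$ with the smallest minima of $G$. Assume this. Then
$$G(y)\le F(x),\qquad G(y)\le\mu+a,\qquad \mu\le F(x)+a,\qquad \mu\le v(Q_1)+2a .$$
By the first inequality and (2.3), $(y,U)$ is a position of level $j-1$.

A true descent $y'$ from it satisfies $G(y')\le G(y)-12a\le\mu-11a$, so it causes no failure in Step 2. On a low cube, $\min G<\mu-3a\le v(Q_1)-a$. This is below the minimum of $G$ on every sampled cube. Hence fewer than $M$ cubes of $\mathcal Q$ are low, and Step 3 does not fail.

We next show that an announcement made in Step 3 is correct, whatever the inner attempt did. If a low cube $Q\notin\mathcal Q$ is reached, then $G(z(Q))\le F(x)$ and $\delta_j|z(Q)-x|>A_j$. So $z(Q)$ is a descent.

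Suppose now that $(x',U')$ is announced. Then $G(x')\le\mu-9a$, and $G\ge G(x')-2a$ on $U'$. A point of $\partial U'$ lies either in a probed cube that is not low, where $G\ge\mu-5a$, or in $\partial U$, where $G>F(x)\ge\mu-a$. Thus $G>G(x')$ on $\partial U'$. For every $z$,
$$F(z)+\lambda_{j-1}|z-x'|-F(x')\ge G(z)-G(x').$$
Therefore $\partial U'$ is $\lambda_{j-1}$-unreachable from $x'$, and $U'$ contains no descent.

Both probability bounds now follow by induction. Finally, $|\mathcal Q|\le C(j^2A_jA_{j-1}^{-1/s})^q$. Level $j$ makes at most $CM\log(2/\eta_j)$ probes, and $h_j^s\asymp A_{j-1}\le K$. Hence (2.2) gives (5.3.1). ∎

The next lemma saves a factor which simple repetition would lose.

(5.4) **Lemma.** *For $J\ge2$ there is a test of a point $x$ with the following properties. It accepts with probability at least $9/10$ if $|\nabla F(x)|\le1$, and with probability at most $J^{-4/3}/10$ if $|\nabla F(x)|>2$. For every $x$ it uses on average at most $CK^2(1+J\,P(\text{accept}))$ observations.*

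Proof. Let $g$ be the value of $\nabla\hat F(x)$ in (3.1) when the values at the nodes are exact. Then $|g-\nabla F(x)|\le1/16$.

At stage $k=1,\dots,k_0=\lceil\log_8J\rceil$, use $C8^kK^2$ new observations to estimate $g$. The error exceeds $2^{-k-3}$ with probability at most $16^{-k}/10$. Reject at once if the norm of the estimate exceeds $t_k=3/2-2^{-k-1}$. Accept if all stages are passed. The two probability bounds follow directly.

Let $k^*\le\infty$ be the first $k$ with $|g|\le t_k+2^{-k-3}$. A stage $k\le k^*$ is reached with probability at most $16^{1-k}$, so these stages cost $CK^2$ on average. For $k>k^*$ we have $|g|\le t_k-2^{-k-3}$. Hence the later stages are entered with probability at most $\frac{10}9P(\text{accept})$. Together they cost at most $CJK^2$. ∎

(5.5) Proof of Theorem (5.1). Let first $q\kappa\ge4$. Take $A_j=2^jA_0$ and $\eta_k=1/(3(J+1)^2)$, so that $J=O(\log K)$. At a trap, a correct attempt must announce a trap of lower level. So at most $J+1$ successive attempts lead from $(0,E_q)$ to level $-1$, with probability at least $2/3$. The bound follows from (5.3.1).

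Now let $q\kappa<4$. Choose $\gamma>1$ with $\gamma q/2<q/(2s)+2$, and take
$$A_j=2^{\gamma^j-1}A_0,\qquad \eta_k=2^{-k}/40 .$$
Then $J\asymp\log\log K$. The sum in (5.3.1) converges, so every attempt costs at most $CK^2$.

To *finish* from an announced trap of level $i$, make successive attempts with $\eta_k/(i+2)$ in place of $\eta_k$. Give up if a descent or failure is announced. This costs at most $C(i+2)^2K^2$. From a true trap it reaches a trap of level $-1$ with probability at least $19/20$.

Put $i_0=\lceil\log_2J\rceil$. We keep a current pair, initially $(0,E_q)$, and in each round make one attempt at it.

- An announced trap of level at least $i_0$ becomes the current pair.
- From an announced trap of lower level we finish, and test the resulting point by (5.4). If it is accepted, we halt and return it.
- If we do not halt and obtain no new current pair, we keep the old one.

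For the analysis, stop also when a false trap becomes current. Until then, each round lowers the level or halts with probability at least $3/4$. So the expected number of rounds is at most $2J$.

By (5.3), a false trap of level $i$ is announced in a given round with probability at most $2^{-i}/40$. Hence a false trap ever becomes current with probability at most $2J\cdot2^{-i_0}/20\le1/10$. A point with $|\nabla F|>2$ is accepted with probability at most $J^{-1/3}/5$.

Let $p$ be the conditional probability of halting in a given round. A true trap of level less than $i_0$ is announced in that round with probability at most $2p$. The expected cost of the round is therefore at most
$$CK^2\Big(1+\sum_{i\ge-1}2^{-i}(i+2)^2+(i_0+1)^2p+Jp\Big)\le CK^2(1+Jp).$$
The expected sum of the $p$ over all rounds is at most $1$. So the expected total cost is at most $CJK^2$.

Truncate the procedure at twenty times this bound. It returns a point with $|\nabla F|\le2$ with probability at least $2/3$. It remains to replace $\varepsilon$ by $\varepsilon/2$. ∎

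**6. An information inequality.** All random functions below depend on finitely many independent variables. Conditional expectations are taken at each point by integrating out some of these variables.

(6.1) **Lemma.** *Let a random function $F$ be observed with independent $N(0,\sigma^2)$ errors, and let $S$ be a random set depending on the same variables. For $k=1,\dots,m$ let $F_k$ and $e_k$ be random functions measurable with respect to a $\sigma$-field $\mathscr G_k$. Put $d_k=F-F_k$. Suppose that for all $x$ and $k$*
$$\mathbf E(d_k(x)^2\mid\mathscr G_k)\le e_k(x)\le V,\qquad P(x\in S\mid\mathscr G_k)\le1/10,$$
$$\sum_ke_k(x)\,\mathbf 1\{d_k(x)^2\le100V\}\le V .$$
*If $\sigma^2\ge10^4V$, a procedure that returns a point of $S$ with probability at least $2/3$ needs at least $10^{-5}m\sigma^2/V$ observations.*

Proof. Suppose that $n<10^{-5}m\sigma^2/V$ observations suffice, taken at $x_1,\dots,x_n$. For some $k$, the variable
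$$Y=\sum_{i\le n}e_k(x_i)\mathbf 1\{d_k(x_i)^2\le100V\}$$
has expectation less than $10^{-5}\sigma^2$. Thus $P(Y>10^{-4}\sigma^2)\le1/10$. Fix this $k$.

Let $\tau$ be the first $l\le n$ with $\sum_{i\le l}d_k(x_i)^2>\sigma^2/100$, or $\infty$ if there is none. A term omitted from $Y$ has $e_k\le d_k^2/100$. Hence, if $\tau\le n$ and $Y\le10^{-4}\sigma^2$,
$$\sum_{i\le\tau}e_k(x_i)\le Y+10^{-4}\sigma^2+V\le3\cdot10^{-4}\sigma^2 .$$
Let $A$ be the event that $\tau\le n$ and $\sum_{i\le\tau}e_k(x_i)\le3\cdot10^{-4}\sigma^2$. Let $A'$ be the event that $\tau=\infty$ and the output lies in $S$. Then $P(A\cup A')\ge2/3-1/10$.

Consider two other joint laws of the function and the experiment. Under $Q$, all observations are of $F_k$. Under $P'$, they are of $F$ for $i<\tau$ and of $F_k$ for $i\ge\tau$. Whether $\tau=i$ is decided before the $i$-th observation, so $P'(A\cup A')=P(A\cup A')$. The Kullback–Leibler divergence of $P'$ from $Q$ is at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

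Under $Q$, the experiment is conditionally independent of $(F,S)$ given $\mathscr G_k$. Hence $Q(A')\le1/10$. Apply Markov's inequality to the sum of $d_k(x_i)^2$ over the longest initial segment on which $\sum e_k(x_i)\le3\cdot10^{-4}\sigma^2$. This gives $Q(A)\le3/100$. So $P(A\cup A')\le0.18$, a contradiction. ∎

**7. Passages.** Let $d=q-1\ge1$, and write $x=(t,y)$ with $y\in E_d$. Our hard functions are essentially $t-H(t,y)$: an inclined plane in which a trench descends against the slope. From time to time the trench opens into a chamber, whose floor again rises with $t$. On this floor a new, shallow trench starts in an unknown direction.

(7.1) *Auxiliary functions.* All functions in this section are $C^\infty$. Fix a non-decreasing $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'\le2$. Fix a convex $\chi$ with $\chi(u)=1-u$ for $u\le1/2$ and $\chi(u)=0$ for $u\ge2$. For $\ell\ge2$ put
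$$r_\ell(t)=\ell\big(1-\chi(t\theta(t)/\ell)\big),\qquad u(t)=\tfrac12\big(1-\chi(2t)\big).$$
The function $r_\ell$ equals $0$ for $t\le0$, $t$ on $[1,\ell/2]$, and $\ell$ for $t\ge2\ell$. For $t\ge1$ it lies between $\frac12\min(t,\ell)$ and $t$. Also $|r_\ell^{(k)}(t)|\le C(1+t)^{1-k}$ for $t\ge0$ and $1\le k\le s$. The function $u$ equals $t$ for $t\le1/4$ and $1/2$ for $t\ge1$.

With $\langle y\rangle=(1+|y|^2)^{1/2}$ and $D\ge1$, define the *bump*
$$B(D,y)=D\,\chi\big((\langle y\rangle^s-1)/D\big).$$
We also write $B(D,|y|)$. The bump vanishes for $|y|\ge2D^{1/s}$. Its *core* is the ball $|y|\le\rho_0$, where $(1+\rho_0^2)^{s/2}=3/2$. In the core, $B=D+1-\langle y\rangle^s$.

By convexity of $\chi$, we have $0\le\partial_DB\le1$, and $|\nabla_yB|$ is non-decreasing in $D$. Convexity also gives $\chi(v)-v\chi'(v)\le2|\chi'(v)|$. Hence, with $\Lambda_0=2/\rho_0>2$,
$$2\partial_DB\le\Lambda_0|\nabla_yB|\quad\text{outside the core.}\tag{7.1.1}$$
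Where $\chi$ is not linear we have $\langle y\rangle^s\asymp D$. Therefore, for $i,k\le s$,
$$|\partial_D^i\partial_y^kB|\le CD^{1-i-k/s},\qquad\text{and}\qquad|\partial_y^kB|\le C\langle y\rangle^{s-k}\ \text{ if }k\ge1.\tag{7.1.2}$$

(7.2) **Definition.** A function $H(t,y)$ is *regular* if $|D^sH|\le L$ and, at every point,
$$\partial_tH\le\Lambda|\nabla_yH|\quad\text{or}\quad\partial_tH\ge2-\Lambda|\nabla_yH| .\tag{7.2.1}$$
Here $L$ and $\Lambda$ are the largest of the constants produced in (7.3) to (7.5). They depend only on $q$ and $s$.

A *passage of length $T$ and radius $R$* is a regular function on $[0,T]\times E_d$ such that

- $0\le H\le1+2t$;
- $H=B(1+2t,y)$ for $t\le2$;
- $H=0$ if $t\ge2$ and $|y|\ge\min(10t,R)$.

It has the *exit* $Z$ if $T\ge4R$, $|Z|\le R$, and $H=B(1+2t,y-Z)$ for $t\ge T-R$. All radii below are large.

(7.3) *Tubes.* A *tube* is a function $B(D+2t,y-\gamma(t))$ with $|\gamma^{(k)}|\le C(D+2t)^{(1-k)/s}$ for $1\le k\le s$. By (7.1.2) and the chain rule, its derivatives of order $k\le s$ are at most $C(D+2t)^{1-k/s}$. Its $t$-derivative is $2\partial_DB-\gamma'\cdot\nabla_yB$. So the second alternative of (7.2.1) holds in the core, and by (7.1.1) the first holds outside. Thus tubes are regular.

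We use two kinds of curves.

- A *ray* is $\gamma(t)=r_\ell(t-2)U$, with $|U|\le1$ and $D=1$.
- A *move* from $z$ to $z'$ during $[t_0,t_0+\ell]$ is $\gamma(t)=z+\theta((t-t_0)/\ell)(z'-z)$, with $|z-z'|\le\ell$ and $D+2t\le\ell^s$.

(7.4) *Chambers.* Let $H'$ be a passage of length $T'$ and radius $R'$. Let $D\ge1$ and $w$ satisfy
$$D+2T'\le w^s,\qquad w\le R'.$$
With $\rho=|y|$ and $r(t)=40\,r_{R'}(t-1)$, put
$$\psi=\rho\big(1-\theta(2r(t)/\rho-1)\big),\qquad W(t,y)=B(D+2u(t),\psi)-B(1+2u(t),\psi).$$
We call $W$ the *plateau*, and $\Gamma=W+H'$ the *open chamber* of depth $D$ around $H'$.

Note that $\psi=0$ for $\rho\le r$ and $\psi=\rho$ for $\rho\ge2r$. The plateau is non-increasing in $\rho$ and lies between $0$ and $D-1$. It equals $D-1$ where $\psi\le\rho_0$, and vanishes for $\rho\ge80R'$. It does not depend on $t$ once $t\ge2R'+1$. For $t\le1/4$ we have $\Gamma=B(D+2t,y)$, so the chamber continues a tube at rest. For $t\ge2$ we have $r(t)\ge\min(10t,R')$, so $W=D-1$ on the region in which $H'$ may be non-zero.

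**Lemma.** *$\Gamma$ is regular, and $|D^kW|\le Cw^{s-k}$ for $k\le s$.*

Proof. For $t\le1$ the bound follows from (7.1.2). For $t\ge1$ we may assume $\rho\ge\rho_0$; put $\varrho=\min(\rho,w)$. Then $|D^k\psi|\le C\rho^{1-k}\le C\varrho^{1-k}$ for $k\ge1$. By (7.1.2), the $i$-th derivative of $W$ with respect to $\psi$ is at most $C\varrho^{s-i}$ for $i\ge1$. The chain rule gives $|D^kW|\le C\varrho^{s-k}$ for $k\ge1$, which proves the bound.

Since $|\partial_t\psi|\le2r'\partial_\rho\psi$, we also have
$$|\partial_tW|\le C|\nabla_yW|\qquad(t\ge1).\tag{7.4.1}$$
For $t\ge2$, at every point all derivatives of $W$ or all derivatives of $H'$ vanish. So $\Gamma$ is regular there, *with no increase of $L$ or $\Lambda$*.

Let $t\le2$. In the core, $\partial_t\Gamma=2$. Outside it, both summands decrease radially, so $|\nabla_y\Gamma|=|\nabla_yW|+|\nabla_yB(1+2t,y)|$. For $t\ge1$ apply (7.4.1) and (7.1.1). For $t\le1$ use also
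$$\partial_tW\le\Lambda_0|\nabla_yB(D+2u,y)|=\Lambda_0\big(|\nabla_yW|+|\nabla_yB(1+2u,y)|\big)\le\Lambda_0|\nabla_y\Gamma| .\quad∎$$

(7.5) *Closing a chamber.* Put $\vartheta(t)=1-\theta((t-T'+R')/R')$. We use two versions of
$$\bar\Gamma=\omega\,\Gamma+(1-\omega)\,B(D+2t,y-\gamma(t)).$$

In a *round chamber*, $H'$ is any passage with an exit $Z'$. We take $\omega=\vartheta$ and $\gamma\equiv Z'$.

In a *thin chamber*, $d\ge2$ and $\omega=\vartheta(t)\,\zeta(y_d)$, where $\zeta(y_d)=1-\theta(|y_d|/w-5)$. The inner passage is the tube $H'=B(1+2t,y-\gamma(t))$ defined as follows. Let $\ell\ge8w+\Lambda_0$, $R'=8\Lambda_0\ell$ and $T'=5R'$. Let $U$ be uniform in the unit ball of $E_{d-1}$, and let $\xi$ be independent and uniform on $[\ell,2\ell]$. Put
$$(\gamma_1,\dots,\gamma_{d-1})=r_\ell(t-2)U,\qquad \gamma_d=\nu\,\theta(\nu/w),\qquad \nu=\Lambda_0r_{6\ell}(t-3R')-\xi .$$
This tube first runs in the plane $y_d=0$, and leaves that plane at a random time. It is a passage with the exit $Z'=(\ell U,6\Lambda_0\ell-\xi)$. Whenever $3w\le\gamma_d\le8w$, we have $\gamma_d'=\Lambda_0$ and the other coordinates are constant.

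In both versions $0\le\bar\Gamma\le D+2t$. The function begins as $B(D+2t,y)$, and at $t=T'$ it joins $B(D+2t,y-Z')$ smoothly.

**Lemma.** *$\bar\Gamma$ is regular.*

Proof. Put $t_1=T'-R'$ in the round case and $t_1=3R'$ in the thin case.

For $t\le t_1$ we have $\bar\Gamma=\Gamma$, except in the thin case where $|y_d|\ge5w$. There $\bar\Gamma=\zeta W$, and the bound on $D^s$ follows from Lemma (7.4). Both factors decrease along rays from $y=0$. So (7.4.1) gives $\partial_t(\zeta W)\le C\zeta|\nabla_yW|\le C|\nabla_y(\zeta W)|$ for $t\ge1$, while for $t\le1$ the function vanishes there.

Let $t\ge t_1$. Then $W$ does not depend on $t$, and $H'=B_1:=B(1+2t,y-\gamma)$. Put $B_2=B(D+2t,y-\gamma)$. The functions $W,B_1,B_2$ have derivatives of order $k\le s$ at most $Cw^{s-k}$, and $|D^k\omega|\le Cw^{-k}$. Hence $|D^s\bar\Gamma|\le C$.

Off the support of $B_2$ we have $\partial_t\bar\Gamma=W\partial_t\omega\le0$. On this support $W=D-1$, and so
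$$\bar\Gamma=B_2+\omega\Delta,\qquad \Delta=D-1+B_1-B_2\ge0 .$$
In the core $\Delta=0$, and the second alternative of (7.2.1) holds as for a tube.

Outside the core, put $g=\omega\nabla_yB_1+(1-\omega)\nabla_yB_2$, and let $e_d$ be the last coordinate vector. The two gradients in $g$ point in the same direction, and $\partial_t\omega\le0$. Hence (7.1.1) gives
$$\partial_t\bar\Gamma\le\Lambda_0|g|-\gamma'\cdot g,\qquad \nabla_y\bar\Gamma=g-ae_d,\qquad a=-\Delta\,\partial_{y_d}\omega .$$
If $a=0$, we are done. Otherwise the chamber is thin and $5w\le y_d\le6w$. Then $a>0$ and $3w\le\gamma_d\le8w$, so $\gamma'=\Lambda_0e_d$. Consequently
$$\partial_t\bar\Gamma\le\Lambda_0(|g|-g_d)\le2\Lambda_0|g-ae_d| .\quad∎$$

(7.6) *From passages to lower bounds.* Call a passage *settled* if on $[T-1,T]$ it is the sum of a function independent of $t$ and a tube at rest, $B(E-2(T-t),y-Z)$, with $E\ge3$. Its *terminal set* is $S=\{(t,y):|y-Z|\le2E^{1/s}\}$. A passage with an exit is settled.

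**Lemma.** *There is $c_1>0$ with the following property. Let $H$ be a random settled passage of fixed length $T\le c_1K$. Suppose that $H$ and its terminal set satisfy the hypotheses of* (6.1) *on $[0,T]\times E_d$, with $m$ $\sigma$-fields and $V\le C$. Then $N\ge cmK^2$ for large $K$.*

Proof. Put $\tilde H=B(1+2t\theta(t),y)$ for $t\le2$, and $\tilde H=H(T-1+u(t-T+1),y)$ for $t\ge2$. Let $\Theta$ be the primitive of $\theta$ with $\Theta(0)=0$. Define
$$F(t,y)=t+\Theta\big(\langle y\rangle-30(t-1)\big)-\tilde H(t,y).$$
Then $|D^sF|\le C$, $F(0)\le31$ and $F\ge-T-1$. The last inequality uses $\Theta(a)\ge a-1$ for $t\le0$, and $\tilde H\le1+2\min(t,T)$ for $t\ge0$.

We claim that $|\nabla F|\ge c_2>0$ off $S$. Write $\theta_*=\theta(\langle y\rangle-30(t-1))$, so that $\partial_tF=1-30\theta_*-\partial_t\tilde H$.

- Let $t\le2$ and $|y|\le\rho_0$. Either $\theta_*=1$ or $\partial_t\tilde H=2$. So $\partial_tF\le-1$.
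- Let $t\le2$ and $|y|>\rho_0$. Then $|\nabla_yF|=\theta_*|y|/\langle y\rangle+|\nabla_y\tilde H|$. So $\partial_tF\ge1-C|\nabla_yF|$, by (7.1.1).
- Let $t\ge2$ and $\theta_*>0$. Then $|y|>10t$, so $\tilde H$ vanishes nearby. Again $\partial_tF\ge1-C|\nabla_yF|$.
- Let $2\le t\le T-1$ and $\theta_*=0$. Then (7.2.1) gives $|\partial_tF|\ge1-\Lambda|\nabla_yF|$.
- Let $t\ge T-1$ and $\theta_*=0$. Off $S$ we have $\partial_tF=1$.

This proves the claim.

Put $f(x)=\alpha\,(F(x/\beta)+T+1)$, where $\alpha\beta^{-s}$ is a sufficiently small constant and $c_2\alpha/\beta=2\varepsilon$. Then $\alpha\asymp1/K$, and (1.1) holds if $c_1$ is small. Every $\varepsilon$-stationary point of $f$ lies in $\beta S$. Observing $f$ amounts to observing $F$ with $\sigma=1/\alpha$.

The random part of $F(t,y)$ is a value of $H$ at a point determined by $(t,y)$. So the hypotheses of (6.1) pass from $H$ to $F$. ∎

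**8. The lower bounds.** Adding a superfluous factor cannot decrease $N$, so $N$ is non-decreasing in $q$. We shall often use the following estimate. For $U$ uniform in a ball of $E_n$ of fixed radius, $2\le t\le C\ell$ and any $y\in E_n$,
$$\mathbf E\,B\big(1+2t,\,y-r_\ell(t-2)U\big)^2\le Ct^2(t^{1/s}/t)^n=Ct^{2-n\kappa}.\tag{8.0.1}$$

(8.1) **Theorem.** *For every $q$, $N\ge cK^2$.*

Proof. The functions $F_\pm(x)=4\big(1+(x_1\mp1)^2\big)^{1/2}$ differ by at most $8$. Their sets $\{|\nabla F_\pm|\le1\}$ are disjoint. Rescale them as in (7.6). After $n$ observations, the Kullback–Leibler divergence between the two experiments is at most $Cn/K^2$. But their total variation distance must be at least $1/3$. ∎

(8.2) **Theorem.** *If $(q-1)\kappa\ge2$, then $N\ge cK^2\log\log K$.*

Proof. Let $R_0$ be a large constant and $R_j=R_{j-1}^s/9$. Let $U_0,U_1,\dots$ be independent and uniform in the ball of radius $1/2$ in $E_d$.

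We define passages $H^j$ of radius $R_j$. For $t\le3R_j$, $H^j$ is the tube along the ray $r_{R_j}(t-2)U_j$. For $j=0$ this is all, and $T_0=3R_0$. For $j\ge1$ the tube is followed by the open chamber of depth $1+6R_j$ around $H^{j-1}$, translated to the end point $R_jU_j$.

Then $T_j=3R_j+T_{j-1}\le4R_j$. So $1+2T_j\le R_{j-1}^s$, and (7.4) applies with $w=R_{j-1}$. Each $H^j$ is a settled passage. Take the largest $J$ with $T_J\le c_1K$, and put $H=H^J$. Then $J\ge c\log\log K$.

For $0\le j\le J$ let $\mathscr G_j$ be generated by $U_{j+1},\dots,U_J$. The function $H$ is the sum of a $\mathscr G_j$-measurable function and a translated copy of $H^j$, whose position is $\mathscr G_j$-measurable. In the coordinates of this copy put
$$\Omega_j=\{t>2,\ |y|<\min(10t,R_j)\}.$$
Let $d_j$ equal the copy on $\Omega_j$ and vanish elsewhere. Then $H-d_j$ is $\mathscr G_j$-measurable.

For $t\le3R_j$, (8.0.1) with $n=d$ bounds $\mathbf E(d_j^2\mid\mathscr G_j)$. For $t>3R_j$, the copy is supported within distance $80R_{j-1}$ of $R_jU_j$. The same expectation is then at most
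$$CR_j^2(R_{j-1}/R_j)^d\le CR_j^{2-d\kappa}\le C .$$
So we may take $e_j=V\mathbf 1_{\Omega_j}$, with $V$ independent of $R_0$.

Suppose $x\in\Omega_i$ and $j>i$. Then $x$ lies on the flat part of the plateau around the copy of $H^i$. Hence $d_j(x)\ge6R_{i+1}>10\sqrt V$, if $R_0$ is large. So the sum in (6.1) has at most one non-zero term.

Finally, $U_0$ is independent of every $\mathscr G_j$. A given point therefore lies in the terminal set with conditional probability at most $CR_0^{-d\kappa}\le1/10$. Lemma (7.6) applies with $m=J+1$. ∎

(8.3) *Chains.* Consider a random function $H$ with exit $Z$ and radius $R$. For a closed chamber, we use here the exit and radius of its inner passage. We say that $H$ has an *$(m,V)$-system* if there are $\sigma$-fields $\mathscr G_1,\dots,\mathscr G_m$ and $\mathscr G_k$-measurable functions $H_k$ such that
$$\sum_k\mathbf E\big((H-H_k)^2(x)\mid\mathscr G_k\big)\le V\quad\text{for all }x,$$
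and such that, given any $\mathscr G_k$, the exit $Z$ has a density at most $CR^{-d}$.

Take $b\ge1$ independent copies of a random passage with an exit, of length $T'$ and radius $R'$. Let $R$ and $w$ satisfy
$$T=b(T'+3R)+5R,\qquad 1+2T\le w^s,\qquad w\le R'\le R/160 .$$
Choose, independently, centres $c_1,\dots,c_{b+1}$ uniform in the ball of radius $R/2$, and delays $\tau_1,\dots,\tau_{b+1}$ uniform on $[0,R]$. Put $t_i=(i-1)T'+3iR+\tau_i$.

The *chain* is the following function on $[0,T]\times E_d$. On $[t_i,t_i+T']$, for $i\le b$, it is a round or thin chamber of depth $1+2t_i$ around the $i$-th copy, translated to $c_i$. Elsewhere it is a tube $B(1+2t,y-\gamma(t))$. This tube moves from $0$ to $c_1$ during $[2,t_1]$. During $[t_i+T',t_{i+1}]$ it moves from $c_i+Z_i'$ to $c_{i+1}$, where $Z'_i$ is the exit of the $i$-th copy. After $t_{b+1}$ it rests.

Every move lasts between $2R$ and $4R$. By (7.3) and (7.5), the chain is a passage of radius $R$ with exit $c_{b+1}$.

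**Lemma.** *Suppose that, for every admissible depth, the chamber has an $(m',V')$-system, with $\sigma$-fields not depending on the depth. Then the chain has an $(m,V)$-system with $m=bm'$ and*
$$V=V'+CT^2\big(m'(w/R')^d+m(w/R)^d+m\pi\big).\tag{8.3.1}$$
*Here $\pi=(R'/R)^d$ for round chambers, and $\pi=R'^{\,d}w/R^{q}$ for thin ones.*

Proof. Let $\mathscr G_{ik}$ be generated by $c_l,\tau_l$ for $l\le i$, the first $i-1$ copies, and the $k$-th $\sigma$-field of chamber $i$. The exit $c_{b+1}$ is independent of it. Let $H_{ik}$ equal $H$ before chamber $i$, the $k$-th approximation of that chamber during it, and $0$ afterwards.

Fix $(t,y)$. The indices $i$ with $t<t_i$ contribute nothing to the sum. An index with $t\in[t_i,t_i+T']$ contributes at most $V'$. For the other indices we use $H\le1+2T$, and bound the conditional probability that $H(t,y)\ne0$. There are three ways in which this can happen.

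First, $t$ may belong to the move just after chamber $i$. This is possible for at most two values of $i$. Given the delays, $\gamma(t)$ is a convex combination of $c_i+Z_i'$ and $c_{i+1}$, one of which has weight at least $1/2$. The tube has radius at most $2w$. So the probability is at most $C(w/R')^d$.

Second, $(t,y)$ may lie in a later tube, including one inside a thin chamber. In the same way, this has probability at most $C(w/R)^d$.

Third, $(t,y)$ may lie in a later chamber. A round chamber has radius at most $80R'$, which gives $C(R'/R)^d$. A section $t=\text{const}$ of a thin plateau has volume at most $CR'^{\,d-1}w$. The ranges of times that different chambers can occupy are disjoint. So $t$ belongs to a later thin chamber with probability at most $T'/R=5R'/R$. Together these give $C\pi$. ∎

A given point lies in the terminal set of a chain with conditional probability at most $C(w/R)^d$. In both applications below this is less than $1/10$.

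(8.4) **Theorem.** *If $q\kappa>4$, then $N\ge cK^{2+(q\kappa-4)/(q+1)}$.*

Proof. Here $q\ge5$ and $(d-1)\kappa>2$. Put
$$X=c_1K/9,\qquad b=\lfloor X^{(q\kappa-4)/(q+1)}\rfloor,\qquad R=X/b,\qquad w=(19X)^{1/s},\qquad \ell=wX^{2/d}.$$
Form a chain of $b$ thin chambers with these $w$ and $\ell$. We have $R'/R\to0$ as $K\to\infty$. Indeed, this amounts to $(\kappa+4)(q-1)>2(q+1)$. Hence $T\le9X$, and the chain is well defined for large $K$.

A thin chamber has a $(1,C)$-system. To see this, take the trivial $\sigma$-field, and approximate the chamber by itself for $t\le2$ and by $\omega W$ afterwards. For $t>2$ the difference is $\omega B_1+(1-\omega)B_2$, in the notation of (7.5).

The first term has a bounded second moment, by (8.0.1) in the first $d-1$ coordinates. The second term is non-zero only if $\gamma_d>3w$. In that case $\gamma(t)$ is a fixed translate of $(\ell U,-\xi)$. So its second moment is at most $CX^2(w/\ell)^d=C$.

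Now use (8.3.1) with $m'=1$ and $m=b$. The three terms are at most
$$CX^2(w/\ell)^d,\qquad Cb^qX^{2-d\kappa},\qquad Cb^{q+1}X^{4-q\kappa}.$$
All are bounded; for the second, use $q\kappa-4<d\kappa-2$. Lemma (7.6) gives $N\ge cbK^2$. ∎

(8.5) **Theorem.** *If $q\ge21$, then $N\ge cK^3$.*

Proof. It suffices to take $d=20$. Let $X_*$ be a large constant. Put
$$X_j=X_{j-1}^{1.24},\qquad R_j=X_j^{0.8},$$
choosing $X_0\in[X_*,X_*^{1.24}]$ and $J\ge1$ so that $X_J=c_1K/2$.

Let $H^0$ be a tube of length $T_0=X_0$. It moves during $[2,2R_0+2]$ to a uniform point of the ball of radius $R_0/2$, and then rests. It has a $(1,V_0)$-system with $V_0\le(1+2X_0)^2\le C$.

Let $H^j$ be the chain of radius $R_j$ formed from $b_j=\lfloor X_j/T_{j-1}\rfloor$ round chambers around copies of $H^{j-1}$, with $w_j=(1+2T_j)^{1/2}$. Since $R_j=X_{j-1}^{0.992}$, induction gives $X_j/2\le T_j\le2X_j$. The conditions $w_j\le R_{j-1}\le R_j/160$ hold if $X_*$ is large.

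Put $m_0=1$ and $m_j=b_jm_{j-1}$. Then $m_j\le T_j$, and
$$\frac{m_j}{T_j}\ge\frac{m_{j-1}}{T_{j-1}}\big(1+16X_{j-1}^{-0.008}\big)^{-1}.$$
The product converges, so $m_J\ge cK$.

Suppose $H^{j-1}$ has an $(m_{j-1},V_{j-1})$-system. Approximate a round chamber by $W+H^{j-1}_k$ until the closing begins, and by $\vartheta W$ afterwards. During the closing, the difference is supported within distance $2w_j$ of the exit. So the chamber has a system with
$$V'=V_{j-1}+Cm_{j-1}T_j^2(w_j/R_{j-1})^{20}.$$
Writing $X=X_{j-1}$, we get from (8.3.1)
$$V_j-V_{j-1}\le CX^{1+2.48+12.4-16}+CX^{3.72+16-19.84}\le CX^{-0.12}.$$
These increments are summable, so $V_J\le C$. Lemma (7.6), applied to $H^J$, gives $N\ge cm_JK^2\ge cK^3$. ∎

(8.6) Proof of Theorem (1.2). Part (i) follows from (4.1) and (8.1). Parts (ii) and (iii) follow from (5.1) and (8.2), since $q\kappa=4$ implies $(q-1)\kappa>2$. Part (iv) follows from (3.2), (5.1) and (8.4). Part (v) follows from (3.2) and (8.5). ∎

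**9. Concluding remarks.** (9.1) *The origin of the thresholds.* In the scale (2.1), a descent by $A$ can be sought among $A^{q\kappa}$ cubes, and examining one of them costs about $K^2A^{-2}$ observations. A hyperplane meets $A^{(q-1)\kappa}$ of these cubes, while sampling and flooding examines about $A^{q\kappa/2}$. Comparing these two numbers with $A^2$ gives the thresholds $(q-1)\kappa=2$ and $q\kappa=4$. Theorems (8.2) and (8.4) show that both belong to the problem, and not only to these procedures.

(9.2) *Unsolved questions.* For $4s/(s-1)<q\le20$ we have not determined the exponent. In particular, for $s=2$ the least dimension in which the order $\varepsilon^{-6}$ is necessary is only known to lie between $12$ and $21$. The logarithmic factor is open in the three critical cases $(s,q)=(2,8),(3,6),(5,5)$. We have not followed the dependence of the constants on $q$. Finally, the theorems concern stationary points, and do not assert that the point found is near a local minimum.
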